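\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumitem}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{reptheorem}{Theorem~\ref{t:main}}
\newtheorem*{replemma}{Lemma~\ref{l:bispecial}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MB}{\textsc{MultiBridging}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}

\title{A Short Proof of the MultiBridging Theorem\\ for Shotgun Sequencing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
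We give a short, self-contained proof of the reconstruction theorem of Bresler,
Bresler and Tse. The theorem concerns error-free reads from a circular genome
that is not a repetition of a shorter sequence. It states that the \MB{}
algorithm returns the genome if consecutive reads overlap, every pair of
interleaved repeats is bridged, and every copy of every triple repeat is
bridged. We carry two elementary properties of the de Bruijn graph through the
algorithm, and then examine a most-used edge and the cut nodes of the final
graph. No outside result is needed. In particular, the reduction to the
Ukkonen--Pevzner theorem on Sequencing by Hybridization disappears.
\end{abstract}

\section{Introduction}

\subsection{Problem statement}

Shotgun sequencing presents a genome as a collection of short fragments, called
reads, with no record of where each one came from. An assembly algorithm has to
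put them back together. Two things stand in its way: part of the genome may be
missing from the reads, and repeats may allow the reads to fit together in more
than one order.

Lander and Waterman \cite{LW88} quantified the first obstacle. Ukkonen
\cite{Ukk92} and Pevzner \cite{Pev95} characterized the second for Sequencing by
Hybridization, where all substrings of a fixed length are observed: ambiguity
comes from interleaved repeats and triple repeats. Bresler, Bresler and Tse
\cite{BBT13} took this analysis to shotgun reads by asking which copies of a
repeat are \emph{bridged}, that is, contained in a read with a letter to spare at
each end. Their main theorem \cite[Theorem~6]{BBT13} gives bridging conditions
under which their algorithm \MB{} recovers the whole genome. Later work treated
noisy reads \cite{LKT14} and obtained a matching guarantee for a different
algorithm, based on read overlaps \cite{SKCT16}.

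The only proof of the theorem for \MB{} itself that we know of is the original
one. It uses lemmas on the cycle of a $K$-mer graph, on condensation and on node
multiplicities. It then recodes the genome over a new alphabet, so as to obtain
an instance of Sequencing by Hybridization, and applies Pevzner's theorem. Here
we ask how much of this is needed.

\subsection{Results}

We prove the theorem directly from the definitions (Theorem~\ref{t:main}). The
algorithm and the model are those of \cite{BBT13}: reads have no errors, and the
genome is circular and not a repetition of a shorter sequence. The proof applies
to every order in which the algorithm may resolve repeats, and to every $K$ for
which the reads contain all $(K+1)$-mers of the genome.

As in \cite{BBT13}, there are three things to show. Each now has a brief
elementary reason.
\begin{enumerate}
\item \emph{The genome remains a cycle in the graph.} The visits to a node are
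the occurrences of its label, and at a fork one letter determines the edge. Both
properties survive each operation.
\item \emph{In the final graph this cycle is Eulerian.} If a most-used edge were
used twice or more, one of its ends would be a repeat with at least three
copies, and the algorithm would have resolved it.
\item \emph{There is no other Eulerian cycle.} Each remaining repeat cuts the
cycle into two parts that meet nowhere else, so an Eulerian cycle has no choice
there.
\end{enumerate}

Several ingredients have appeared before. The two properties in the first step
are versions, for a single cycle, of what Bankevich \cite{Ban26} calls
non-redundancy and bideterminism of an assembly graph. Following a de Bruijn
graph through its bispecial words is standard in combinatorics on words; see
Cassaigne \cite{Cas97}. The second step adapts the maximum-multiplicity argument
of \cite{BBT13}. Choosing an edge instead of a node lets one argument do the work
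of two. The cut-node reasoning in the third step is that of Obscura Acosta and
Tomescu \cite{OT22}; see also \cite[Lemma~3]{ABS02}. Our contribution is to
combine these into a complete proof for \MB{}.

Section~\ref{sec:repeats} defines repeats and states the one lemma we need.
Section~\ref{sec:assembly} gives the algorithm, the theorem and the invariant.
Section~\ref{sec:discussion} compares the argument with the original and comments
on the hypotheses. The proofs are in the appendix.

\section{Repeats and bridging}
\label{sec:repeats}

\subsection{Interleaved and triple repeats}

We regard the circular genome as a periodic sequence
$\s=(s(t))_{t\in\mathbb Z}$ whose least period is its length $G$. Positions are
counted modulo $G$, and reconstruction means recovery up to rotation. A
\emph{read} is the word found on an interval of $L$ positions. The algorithm is
given the words but not the intervals.

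Let a nonempty word $\bv$ occur in $\s$ starting at position $t$. The
\emph{context} of this occurrence is the word $x\bv y$, where $x=s(t-1)$ is the
preceding letter and $y=s(t+|\bv|)$ is the following letter. The occurrence is
\emph{bridged} if the interval of some read contains $t-1,\dots,t+|\bv|$.

Two occurrences of the same word form a \emph{repeat}, and three form a
\emph{triple repeat}, if their preceding letters are not all equal and their
following letters are not all equal. These occurrences are the \emph{copies}, and
they may overlap. Two repeats are \emph{interleaved} if their copies start at
$t_1,t_3$ and at $t_2,t_4$ respectively, with
\[
t_1<t_2<t_3<t_4<t_1+G .
\]
A repeat, or a pair of interleaved repeats, is \emph{bridged} if at least one of
its copies is. A triple repeat is \emph{all-bridged} if all three copies are.

\subsection{Bispecial words}

A word is \emph{bispecial} if its occurrences in $\s$ show at least two preceding
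letters and at least two following letters. The hypothesis on triple repeats
enters the proof only through the next statement.

\begin{lemma}\label{l:bispecial}
Suppose every triple repeat is all-bridged, and let $\bv$ be bispecial. Then
either every occurrence of $\bv$ is bridged, or $\bv$ has exactly two occurrences
and they form a repeat.
\end{lemma}

\section{Assembly with sequence graphs}
\label{sec:assembly}

\subsection{Background}

A \emph{sequence graph} is a directed graph, with self-loops allowed, whose nodes
are labeled by words. We use the same symbol for a node and its label, although
different nodes may have equal labels. Each edge $(\bp,\bq)$ has an
\emph{overlap} $a$, with $0\le a\le\min(|\bp|,|\bq|)$, such that the last $a$
letters of $\bp$ are the first $a$ letters of $\bq$. If $a<|\bp|$, the edge has a
\emph{left letter}, the letter of $\bp$ just before the overlap. If $a<|\bq|$, it
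has a \emph{right letter}, the letter of $\bq$ just after the overlap.

A \emph{cycle} is a closed walk, considered up to its starting point. It is
\emph{Eulerian} if it uses every edge exactly once. Let a cycle visit
$\bv_0,\bv_1,\dots,\bv_n=\bv_0$ along edges with overlaps $a_0,\dots,a_{n-1}$. It
\emph{spells} $\s$ if the visits can be placed at positions $t_i$ so that $\bv_i$
occurs at $t_i$ and
\begin{equation}\label{e:spell}
t_{i+1}=t_i+|\bv_i|-a_i,\qquad t_n=t_0+G .
\end{equation}
In other words, merging the labels along the overlaps gives $\s$ once.

An edge $(\bp,\bq)$ with $\bp$ and $\bq$ different nodes and
$\dout(\bp)=\din(\bq)=1$ may be \emph{contracted}. Its ends are replaced by one
node, labeled by their merge, which takes over the edges into $\bp$ and the edges
out of $\bq$. To \emph{condense} a graph is to contract edges until none
qualifies.

An \emph{X-node} is a node $\bv$ with $\din(\bv)\ge2$ and $\dout(\bv)\ge2$. It is
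\emph{bridged} if some read contains a word $x\bv y$ with $x,y$ letters, or
equivalently if some occurrence of $\bv$ is bridged.

\subsection{\MB}

Algorithm~\ref{alg} is Algorithm~1 of \cite{BBT13} in this notation. There, the
edges at $\bv$ are deleted and created anew, with a separate rule for a
self-loop. Our Step~4(i) obtains the same graph by moving the ends of the edges.
A self-loop has both ends moved, and so its overlap grows by two.

\begin{algorithm}[H]
\caption{\MB{} with parameter $K$}
\label{alg}
\begin{enumerate}
\item Make one node for each distinct $K$-mer found in the reads.
\item For each distinct $(K+1)$-mer found in the reads, make an edge of overlap
$K-1$ from its first $K$-mer to its last.
\item Condense.
\item As long as some X-node $\bv$ is bridged, \emph{resolve} it by (i) and (ii),
and then condense.
\begin{enumerate}[label=(\roman*)]
\item For each edge into $\bv$, with left letter $x$, move its head to a new node
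$\bu_x$ labeled $x\bv$. For each edge out of $\bv$, with right letter $y$, move
its tail to a new node $\bw_y$ labeled $\bv y$. Each move adds one to the
overlap. Delete $\bv$.
\item Join $\bu_x$ to $\bw_y$, with overlap $|\bv|$, whenever a read contains
$x\bv y$. If this leaves out exactly one $\bu_x$ and exactly one $\bw_y$, join
these two in the same way.
\end{enumerate}
\item Output the sequence spelled by an Eulerian cycle.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Bresler, Bresler and Tse]\label{t:main}
Let $\s$ be a circular sequence that is not a repetition of a shorter one, let
the reads be error-free, and let $K\ge1$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item every pair of interleaved repeats is bridged,
\item every triple repeat is all-bridged,
\item every $(K+1)$-mer of $\s$ appears in a read.
\end{enumerate}
Then \MB{} with parameter $K$ stops and outputs $\s$, whatever choices it makes.
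\end{theorem}

Theorem~6 of \cite{BBT13} is the case $K=1$. Its coverage hypothesis, as spelled
out in its proof, is that each read overlaps the next by at least one letter, and
this implies (c).

\subsection{Faithful graphs}

The proof rests on the following invariant.

\begin{definition}
A sequence graph is \emph{faithful} if it has a cycle $\CC$ that spells $\s$ and
uses every edge, and if the following hold.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item $\CC$ visits each node exactly once at each occurrence of its label.
\item Whenever two edges leave the same node, both have right letters, and these
differ. Whenever two edges enter the same node, both have left letters, and these
differ.
\end{enumerate}
\end{definition}

Property (F1) ties the reads to the graph: wherever a read shows the label of a
node, it shows a visit of $\CC$ to that node. At an X-node, (F2) ensures that the
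two neighboring letters tell us which edges the visit used.

\section{Discussions and extensions}
\label{sec:discussion}

The original proof depends on Pevzner's theorem and on an auxiliary sequence,
whose repeats must be matched with those of $\s$. Neither appears here. Nor do we
need the lemma on node multiplicities, or the fact that condensation is
independent of the order of contractions.

One part of our proof, Claim~1, is longer than its counterpart in \cite{BBT13},
because it proves what is only asserted there. That account takes for granted
that visits correspond to occurrences and that letters determine edges. Its
termination argument also needs a repair. It states that the total number of
visits to nodes visited more than once drops at each resolution. For
$\s=\mathrm{AAACACCC}$ and $K=1$, with all reads of length $4$, resolving
$\mathrm A$ and condensing leaves nodes $\mathrm{C,CA,AC,AA}$ with $4,2,2,2$
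visits, so this total rises from $8$ to $10$. We weight the visits by length
instead.

We end with two comments on the hypotheses.

\medskip
\noindent\textbf{The meaning of coverage}: If each letter appearing in $\s$
appears at least three times, then (b) already implies (c) for $K=1$. To see
this, take a position $t$ and two others with the same letter, and extend all
three in both directions for as long as they agree. The process stops because $G$
is the least period. It yields a triple repeat with a copy containing $t$, and the
read bridging that copy covers $t$ and $t+1$. For such genomes it therefore does
not matter whether coverage allows reads to abut without overlapping. In general
it does matter: for $\s=\mathrm{ACGT}$ with reads $\mathrm{AC}$ and
$\mathrm{GT}$, the graph has no cycle.

\medskip
\noindent\textbf{Unequal read lengths}: The proof uses $L$ only as an upper bound
on the length of a read, in order to show that the algorithm stops. It thus also
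covers reads of varying length, an extension noted in \cite{BBT13}.

\appendix

\section{Proofs for \MB}

\subsection{Proof of Lemma~\ref{l:bispecial}}

\begin{replemma}
Suppose every triple repeat is all-bridged, and let $\bv$ be bispecial. Then
either every occurrence of $\bv$ is bridged, or $\bv$ has exactly two occurrences
and they form a repeat.
\end{replemma}

\begin{proof}
If $\bv$ has only two occurrences, they form a repeat by definition. Otherwise
let $t$ be any occurrence. Choose an occurrence $t'$ whose preceding letter
differs from that of $t$, and an occurrence $t''$ whose following letter differs
from that of $t$. These, with any third occurrence added if $t'=t''$, form a
triple repeat. Hence $t$ is bridged.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{reptheorem}
Let $\s$ be a circular sequence that is not a repetition of a shorter one, let
the reads be error-free, and let $K\ge1$. Suppose that (a) every pair of
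interleaved repeats is bridged, (b) every triple repeat is all-bridged, and (c)
every $(K+1)$-mer of $\s$ appears in a read. Then \MB{} with parameter $K$ stops
and outputs $\s$, whatever choices it makes.
\end{reptheorem}

We make three claims: 1) the graph stays faithful and Step~4 ends; 2) in the
final graph $\CC$ is Eulerian; 3) that graph has no other Eulerian cycle. Since
$\CC$ spells $\s$, they prove the theorem.

Note first what happens at an X-node $\bv$ of a faithful graph. A visit that
enters by the edge with left letter $x$ and leaves by the edge with right letter
$y$ lies at an occurrence with context $x\bv y$. As $\CC$ uses every edge, (F2)
shows that $\bv$ is bispecial. So Lemma~\ref{l:bispecial} applies to every
X-node.

\paragraph{Proof of Claim 1.}
By (c), the nodes and edges of the initial graph are the $K$-mers and
$(K+1)$-mers of $\s$. Let $\CC$ visit, at each position, the $K$-mer starting
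there. This cycle uses every edge and satisfies (F1). Distinct $(K+1)$-mers with
the same first $K$ letters differ in their last letter, and symmetrically, which
is (F2).

\emph{Contraction.} Let $(\bp,\bq)$ be contracted to $\br$. The visits to $\bp$
and $\bq$ come in consecutive pairs, and we fuse each pair into a visit to $\br$.
The new cycle spells $\s$ and uses every edge. Each occurrence of $\br$ begins
with an occurrence of $\bp$, so (F1) persists. As $\br$ begins with $\bp$ and
ends with $\bq$, the remaining edges keep the letters they had, so (F2) persists.

\emph{Resolution.} Let $\bv$ be a bridged X-node. Step~4(i) is well defined by
(F2), and by (F1) the contexts of $\bv$ describe exactly the passages of $\CC$
through $\bv$. We check that
\begin{equation}\label{e:join}
\text{Step 4(ii) joins $\bu_x$ to $\bw_y$ if and only if $x\bv y$ occurs in $\s$.}
\end{equation}
A word found in a read occurs in $\s$. So if every context of $\bv$ appears in a
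read, the first rule of Step~4(ii) adds exactly the right edges, and it leaves out
no new node. Otherwise, by Lemma~\ref{l:bispecial}, $\bv$ has just two contexts
$x\bv y$ and $x'\bv y'$, with $x\ne x'$ and $y\ne y'$. One of them appears in a
read, since $\bv$ is bridged. The first rule adds its edge and the second rule
adds the other. This proves \eqref{e:join}.

Now replace each visit to $\bv$, at position $t$ and with context $x\bv y$, by a
visit to $\bu_x$ at $t-1$ and a visit to $\bw_y$ at $t$. The new overlaps are
those required by \eqref{e:spell}. They do not exceed the label lengths, since
each move absorbs a left or right letter that the edge had. By \eqref{e:join}, we
obtain a cycle that spells $\s$ and uses every edge. The occurrences of $x\bv$
correspond to the occurrences of $\bv$ preceded by $x$, and likewise for $\bv y$,
so (F1) holds. For (F2), each old node keeps the right letters of its outgoing
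edges and the left letters of its incoming edges. A new node $\bu_x$ has one
incoming edge, and its edge to $\bw_y$ has right letter $y$. The nodes $\bw_y$ are
symmetric.

\emph{Termination.} Give each visit to a node $\bv$ the weight $3^{-|\bv|}$. A
contraction removes a node and does not increase the total weight. A resolution
replaces each visit to $\bv$ by two visits of one third the weight. A bridged node
has $|\bv|<L$, so the total falls by at least $3^{-L}$, and this can happen only
finitely often.

\paragraph{Proof of Claim 2.}
The final graph is condensed and has no bridged X-node. By
Lemma~\ref{l:bispecial} and (F1),
\begin{equation}\label{e:twice}
\text{$\CC$ visits each X-node exactly twice, at the copies of an unbridged repeat.}
\end{equation}
Let $(\bp,\bq)$ be an edge that $\CC$ uses most often, say $m$ times, and suppose
$m\ge2$. If $\dout(\bp)\ge2$, then $\bp$ is visited more than $m$ times. No single
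edge supplies that many arrivals, so $\bp$ is an X-node with at least three
visits, contrary to \eqref{e:twice}. Thus $\dout(\bp)=1$, and by symmetry
$\din(\bq)=1$. In a condensed graph such an edge is a self-loop. Then $\CC$
consists of $m$ turns of this loop, and $\s$ has period $G/m<G$, a contradiction.
Hence $m=1$.

\paragraph{Proof of Claim 3.}
Since $\CC$ is Eulerian, both degrees of a node equal its number of visits. A node
that is not an X-node is therefore visited once, and offers an Eulerian cycle no
choice. Let $\bv$ be an X-node, and cut $\CC$ at its two visits to $\bv$ into
closed walks $A$ and $B$.

Suppose another node $\bv'$ lies on both $A$ and $B$. It too is an X-node, and
$\CC$ visits $\bv,\bv',\bv,\bv'$ in this order. By \eqref{e:spell}, positions
never decrease along $\CC$. They strictly increase on entering an X-node, because
the entering edge has a left letter. The two unbridged repeats given by
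\eqref{e:twice} are thus interleaved, contrary to (a).

So $A$ and $B$ meet only at $\bv$. Any Eulerian cycle must pass from an edge of
$A$ to an edge of $B$, and also from $B$ to $A$, and it can do either only at
$\bv$. Each of $A$ and $B$ has just one edge into $\bv$ and one edge out of it, so
these two passages are the ones $\CC$ makes. Every Eulerian cycle therefore agrees
with $\CC$ at every node, and equals $\CC$. \qed

\end{document}
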